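# Locality of Evidence and a Conditional Threshold for the Optimality of the Bounded-Variance Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bounded-variance algorithm of Dagum and Luby approximates an inference with $k$ evidence nodes in time $\sigma^k\,\mathrm{poly}(n)$, where $\sigma$ is the local variance bound (LVB) of the query nodes. We ask when the factor $\sigma^k$ can be reduced. We consider binary belief networks of any depth, with constant LVB and at most $\Delta=O(1)$ parents per node, whose unobserved nodes contract relative entropy by a factor $\eta$.

For $\Delta\eta<1$ and any fixed $\gamma>0$, we prove that the tables beyond a constant distance from the evidence change its probability by a factor of at most $e^{\gamma k}$, however unlikely the evidence is. We deduce a randomized relative approximation whose exponential factor is only $2^{\gamma k}$. The algorithm is unconditional for planar networks. For other networks it assumes that the exponential-time hypothesis is false, as recent preprints report.

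For $\Delta\eta>1$ and fixed $\sigma>1$, let the LVB of the unobserved nodes be an arbitrarily large constant. Locality then fails, and the infimum of the $\alpha$ for which time $\sigma^{\alpha k}\,\mathrm{poly}(n)$ suffices equals the randomized exponent of circuit satisfiability. Above the threshold, therefore, the base $\sigma$ is optimal if and only if the base 2 is optimal for circuit satisfiability.

**Keywords:** Bayesian inference, belief networks, likelihood weighting, strong data processing, lower bounds

## 1 The Cost of Evidence

Approximate inference in a belief network without extreme probabilities is easy when few nodes are observed. Dagum and Luby [4] proved this with their bounded-variance algorithm. They also proved that the problem becomes **NP**-hard when the number of observed nodes is a fixed power of the network size. Kwisthout [10] studies approximate inference from the viewpoint of parameterized complexity. We study the *base* of the exponential dependence on the evidence, which the two results of [4] leave undetermined.

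INSTANCE: A belief network with binary nodes and positive rational tables, encoded in $n$ bits; a hypothesis $X=x$; and evidence $\mathcal E=e$ on $k\ge1$ nodes.

RELATIVE APPROXIMATION: An estimate that, with probability at least $1-\delta$, is within a factor $1\pm\epsilon$ of $\Pr[X=x\mid\mathcal E=e]$.

WEAK APPROXIMATION: An estimate that, with probability at least $2/3$, is within absolute error $1/3$ of that probability.

Our algorithms give relative approximations. Our lower bounds apply even to weak approximations.

Let $\pi(v)$ denote the parents of a node $v$, and let $K_v$ denote its table. The *LVB* of $v$ is the largest ratio $K_v(a\mid y)/K_v(a\mid y')$. If $X$ and the evidence nodes have LVB at most $\sigma$, the bounded-variance algorithm uses $O(\sigma^{k+1}\epsilon^{-2}\ln(2/\delta))$ samples in expectation. The *contraction* of $v$ is the least $\eta$ such that

$$D(\lambda K_v\,\|\,\lambda' K_v)\le \eta\, D(\lambda\,\|\,\lambda')$$

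for all distributions $\lambda,\lambda'$ on the instantiations of $\pi(v)$. Here $D$ is relative entropy, with natural logarithms. A root has LVB 1 and contraction 0.

We write $\mathcal N(\Delta,\eta,\tau)$ for the instances in which every node has at most $\Delta$ parents and LVB at most $\tau$, and every node outside $\mathcal E$ has contraction at most $\eta$. Depth and outdegree are unrestricted. Throughout, $\Delta,\eta,\sigma,\tau$ are constants, and $\sigma>1$ is rational.

Two satisfiability problems govern the complexity of these classes. The first is 3-SAT. The *exponential-time hypothesis* (ETH) [8], in its randomized form, is false precisely when 3-SAT on $N$ variables has a bounded-error algorithm of time $O(2^{\gamma N})$ for every $\gamma>0$. Preprints from late 2026 report that ETH is false, even for counting [17]; see also [3, 9]. We have not verified those proofs, and we list the failure of ETH as a hypothesis wherever we use it. It does not directly improve the factor $\sigma^k$, because the evidence may have far more than $O(k)$ ancestors.

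The second problem is circuit satisfiability. Let $c\le1$ be the infimum of all $s\ge 0$ such that a bounded-error algorithm decides satisfiability of circuits with $N$ inputs and size $S$ in time $2^{sN}\mathrm{poly}(S)$. We know of no proof that $c<1$. The reported algorithms do not by themselves improve the base 2 even for CNF formulas of unbounded width [9].

We prove the following results.

1. If $\Delta\eta<1$, then on $\mathcal N(\Delta,\eta,\tau)$ the $O(k)$ tables nearest the evidence determine its log-probability to within $\gamma k$, for any fixed $\gamma>0$ (Theorem 2). If, in addition, ETH is false or the network is planar, then the factor $\sigma^k$ can be replaced by $2^{\gamma k}$ (Theorem 4).

2. Suppose that the query nodes have LVB at most $\sigma$. The factor $\sigma^{\alpha k}$ is achievable for every $\alpha>c$ (Theorem 5). If $\Delta\eta>1$ and $\alpha<c$, it is not achievable on $\mathcal N(\Delta,\eta,\tau)$ once the constant $\tau$ is large enough (Theorem 7).

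3. Suppose that all nodes have LVB at most $\sigma$, and let $\theta=(\sigma-1)/(\sigma+1)$. The first result applies when $\Delta\theta^2<1$. The lower bound for a given $\alpha<c$ applies when $\Delta\theta^2$ exceeds a constant that depends only on $c-\alpha$ (Theorem 9).

Thus, if ETH is false and $c=1$, the optimal base over networks of constant LVB jumps from 1 to $\sigma$ at $\Delta\eta=1$.

## 2 Typical Versus Arbitrary Evidence

The condition $\Delta\eta<1$ comes from Evans and Schulman [6], who showed that it forces information to decay in noisy circuits. Polyanskiy and Wu [16] extended their argument to belief networks and expressed it through percolation. Boyen and Koller [2] used contraction of relative entropy to control the error of approximate filtering, averaged over the observations.

These results concern typical evidence. A particular instantiation of $k$ nodes usually has probability exponentially small in $k$. Two distributions can be close in relative entropy and still give that instantiation probabilities that differ by an exponential factor. The difficulty is that conditioning on unlikely evidence can suppress the noise on which the decay of information depends.

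Our main observation is that the evidence has a limited budget for suppressing noise. The posterior is within relative entropy $k\ln\sigma$ of the distribution sampled by likelihood weighting. The chain rule divides this amount among the nodes. If we surround the evidence with many disjoint bands of ancestors, some band receives little of it. Inside that band we apply a version of the Evans–Schulman argument that tolerates perturbed tables. Outside the band we use inequalities that lose nothing on the budget.

This argument gives the likelihood only to within $e^{\gamma k}$. We then use the crude estimate to guide a simulation of the whole network, which removes the remaining error.

The other ingredients are adaptations of known methods. Sinclair and Jerrum [18] showed that crude estimates for self-reducible problems can be refined, and we do so with a splitting procedure like Grassberger's [7]. Theorem 5 uses hashing in the manner of Stockmeyer [19] and of Paturi and Pudlák [15]. Our lower bounds combine von Neumann's bundles of wires [14], random wiring as analyzed by Makur, Mossel and Polyanskiy [13], and the repeated evidence nodes of [4].

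## 3 Approximation Below the Threshold

We first restate likelihood weighting in a form that is preserved when nodes are instantiated. We then prove locality and construct the algorithm.

### 3.1 Weighted Networks

To compute $\Pr[\mathcal W=w]$ for $\mathcal W=\{W_1,\dots,W_k\}$, substitute $w$ into every table. The nodes outside $\mathcal W$ form a belief network, whose distribution we denote by $P$. Let $u_i$ be the largest conditional probability of $W_i=w_i$, and put

$$\omega_i=\frac{\Pr[W_i=w_i\mid\pi(W_i)]}{u_i},\qquad \omega=\prod_{i=1}^k\omega_i,\qquad \mu=\mathbf E_P\,\omega .$$

Then $\Pr[\mathcal W=w]=\mu\prod_i u_i$. If the nodes of $\mathcal W$ have LVB at most $\sigma$, each factor $\omega_i$ lies in $[1/\sigma,1]$. We call $(P,\omega)$ a *weighted network*, and we call $\mu$ its *value*. Relative approximations for $\mathcal W=\mathcal E$ and $\mathcal W=\mathcal E\cup\{X\}$ yield a relative approximation of the inference.

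Fix a topological order. If $y$ instantiates an initial segment of the order, let $\mu(y)=\mathbf E_P[\omega\mid y]$. This is the value of the weighted network obtained by substituting $y$. Substitution only discards rows of tables, so it does not increase indegree, LVB, or contraction.

### 3.2 Locality of the Likelihood

Relative entropy does not satisfy the triangle inequality. A bound on likelihood ratios provides a substitute.

**Lemma 1** *Let $p,q,r$ be positive distributions on a finite set, with $1/\tau\le r/p\le\tau$. For $0<s\le1$,*

$$D(q\|p)\le(1+1/s)\,D(q\|r)+(1+s\tau^2)\,D(r\|p).$$

PROOF Put $\ell=\ln(r/p)$, so that $D(q\|p)=D(q\|r)+\mathbf E_q\ell$. Jensen's inequality gives, for any function $\varphi$,

$$\mathbf E_q\varphi\le D(q\|r)+\ln\mathbf E_r e^{\varphi}. \tag{1}$$

Since $|\ell|\le\ln\tau$, Taylor's theorem gives

$$D(r\|p)=\mathbf E_r[\ell+e^{-\ell}-1]\ge\frac{\mathbf E_r\ell^2}{2\tau}.$$

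It also gives

$$\ln\mathbf E_re^{s\ell}\le\mathbf E_r[e^{s\ell}-1]\le sD(r\|p)+\frac{s^2\tau}{2}\mathbf E_r\ell^2\le s(1+s\tau^2)D(r\|p).$$

Apply (1) with $\varphi=s\ell$, and divide by $s$. □

Let $A$ be the set of arguments of the factors $\omega_i$. The *distance* $d(v)$ is the length of a shortest directed path from $v$ to $A$, and is infinite if there is none. A parent of $v$ has distance at most $d(v)+1$. If each node has at most $\Delta$ parents and each factor has at most $\Delta$ arguments, then at most $k\Delta^{j+1}$ nodes have distance $j$.

**Theorem 2** *Let $\Delta\eta<1$ and $\gamma>0$. There is an integer $h=h(\Delta,\eta,\sigma,\tau,\gamma)$ with the following property. Let $(P,\omega)$ and $(P',\omega)$ be weighted networks on the same graph, of indegree at most $\Delta$. Let $\omega$ have $k$ factors, each with values in $[1/\sigma,1]$ and at most $\Delta$ arguments. Suppose that every node of distance at most $h$ has the same table in both networks, with LVB at most $\tau$ and contraction at most $\eta$. Then the values of the two networks satisfy*

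$$|\ln\mu-\ln\mu'|\le\gamma k .$$

PROOF By symmetry, it suffices to bound $\ln\mu-\ln\mu'$ from above. Choose $s\in(0,1]$ so that $\eta'=(1+s\tau^2)\eta$ satisfies $\rho=\Delta\eta'<1$.

*The budget.* Let $Q=P\omega/\mu$. Write $Q_{v\mid<v}$ for the conditional distribution of $v$ given all earlier nodes, and define

$$t_v=\mathbf E_Q\,D\big(Q_{v\mid<v}\,\big\|\,K_v(\cdot\mid\pi(v))\big)\ge0,$$

where $K_v$ is the table of $v$ in $P$. By the chain rule,

$$\sum_v t_v=D(Q\|P)=\mathbf E_Q\ln\omega-\ln\mu\le k\ln\sigma. \tag{2}$$

For a set $S$ of nodes, let $f(S)=D(Q_S\|P'_S)$ be the relative entropy of the marginals on $S$. The function $f$ is monotone, and $f(\emptyset)=0$. Since $\omega$ depends only on $A$, inequality (1) gives $\mathbf E_Q\ln\omega\le f(A)+\ln\mu'$. Hence

$$\ln\mu-\ln\mu'\le f(A)-\sum_v t_v. \tag{3}$$

*Removing one node.* Let $v$ be the last node of a set $S$, and suppose that $d(v)\le h$. Put $T=S\setminus\{v\}$ and $T^+=T\cup\pi(v)$. We claim that

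$$f(S)\le f(T^+)+t_v, \tag{4}$$

$$f(S)\le(1-\eta')f(T)+\eta'f(T^+)+(1+1/s)\,t_v, \tag{5}$$

$$f(S)\le f(T)+t_v+\ln\tau. \tag{6}$$

For an instantiation $y$ of $T$, define three distributions on the values of $v$:

$$q_y=Q_{v\mid y},\qquad r_y=Q_{\pi(v)\mid y}K_v,\qquad p_y=P'_{\pi(v)\mid y}K_v .$$

The nodes of $T$ precede $v$, and $v$ has the table $K_v$ in $P'$. Therefore $p_y=P'_{v\mid y}$. With expectations over $y\sim Q_T$, we have

$$\begin{aligned}
f(S)&=f(T)+\mathbf E\,D(q_y\|p_y),\\
\mathbf E\,D(q_y\|r_y)&\le t_v,\\
\mathbf E\,D(r_y\|p_y)&\le\eta\,\big(f(T^+)-f(T)\big).
\end{aligned}$$

The first line is the chain rule. The second follows from joint convexity of $D$, because $q_y$ and $r_y$ are the conditional expectations under $Q$, given $y$, of the two distributions in the definition of $t_v$. The third follows from the definition of contraction and the chain rule.

Both $r_y$ and $p_y$ are averages of rows of $K_v$, so $1/\tau\le r_y/p_y\le\tau$. Lemma 1 now gives (5). The bound $D(q_y\|p_y)\le D(q_y\|r_y)+\ln\tau$ gives (6). For (4), use $f(S)\le f(T^+\cup\{v\})$ and apply the first two lines with $T^+$ in place of $T$. In that case $y$ instantiates all the parents, and $r_y=p_y$.

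*Crossing a band.* Fix integers $0\le i<j\le h$. Declare each node *open*, independently, with probability 1 if $d(v)<i$, with probability $\eta'$ if $i\le d(v)<j$, and with probability 0 otherwise. Start from $S=A$. Repeatedly remove the last node of $S$, and add its parents to $S$ if it is open.

Only nodes of distance at most $j$ enter $S$. Nodes are removed in strictly decreasing order. Hence each is removed at most once, and whether it is open is independent of the preceding steps. Apply (4), (5), or (6) at each step, according as $d(v)<i$, $i\le d(v)<j$, or $d(v)=j$. Taking expectations gives

$$f(A)\le\sum_v t_v+\frac1s\sum_{i\le d(v)<j}t_v+(\ln\tau)\,\mathbf E J, \tag{7}$$

where $J$ is the number of nodes of distance $j$ that enter $S$.

Such a node is reached from $A$ by a path that moves from open nodes to their parents. Distance rises by at most 1 at each move. The last node on the path with distance at most $i$ therefore has distance exactly $i$. From that node, the path makes $m\ge j-i$ moves, each from an open node in the band $i\le d(v)<j$. There are at most $k\Delta^{i+1}\Delta^m$ possible segments of this kind, and each is open with probability $(\eta')^m$. Thus

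$$\mathbf E J\le\frac{k\Delta^{i+1}\rho^{\,j-i}}{1-\rho}. \tag{8}$$

*Choosing the band.* Let $M=\lceil2\ln\sigma/(s\gamma)\rceil$. Choose $0=h_0<h_1<\dots<h_M=h$ successively, so that each consecutive pair $i<j$ satisfies

$$\frac{\Delta^{i+1}\rho^{\,j-i}\ln\tau}{1-\rho}\le\frac\gamma2 .$$

These integers depend only on the stated constants. The $M$ bands are disjoint. By (2), the sum of $t_v$ over one of them is at most $s\gamma k/2$. For that band, (3), (7), and (8) give $\ln\mu-\ln\mu'\le\gamma k$. □

### 3.3 The Splitting Algorithm

An *$R$-guide* is a randomized procedure that takes an instantiation $y$ of an initial segment and returns a positive number $\hat\mu(y)$. With probability at least $2/3$, that number must satisfy

$$\mu(y)/R\le\hat\mu(y)\le R\,\mu(y). \tag{9}$$

Figure 1 shows one run of the splitting algorithm. The run keeps a population of partial instantiations, called *particles*. It multiplies those that the guide favors and discards others at random. Each value $\hat\mu(y)$ is stored when first computed and is reused afterward.

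> **Initialize** the population to one particle, the empty instantiation $\emptyset$.
>
> **For** each node $v$, in topological order, replace each particle $y$ as follows. For $a=0,1$:
>
> 1. Compute $\lambda=P(v=a\mid y)\,\hat\mu(ya)/\hat\mu(y)$.
> 2. Create $\lfloor\lambda\rfloor$ particles $ya$.
> 3. Independently, with probability $\lambda-\lfloor\lambda\rfloor$, create one more.
>
> **Output** $\hat\mu(\emptyset)\sum_z\omega(z)/\hat\mu(z)$, summed over the final particles $z$.

Figure 1: One run of the splitting algorithm.

**Lemma 3** *Given an $R$-guide, we can approximate $\mu$ with relative error $\epsilon$ and failure probability $\delta$ using $R^6\,\mathrm{poly}(n,\ln R,\epsilon^{-1},\ln\delta^{-1})$ steps and calls to the guide.*

PROOF Suppose first that $\hat\mu$ is a fixed function that satisfies (9) everywhere. After $t$ nodes, let $N_t$ be the number of particles, and let

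$$Y_t=\hat\mu(\emptyset)\sum_y\frac{\mu(y)}{\hat\mu(y)},$$

summed over the particles. The identity $\mu(y)=\sum_aP(a\mid y)\mu(ya)$ shows that $Y_t$ is a martingale. It starts at $\mu$ and ends at the output.

The expected number of particles equal to $y$ is $P(y)\hat\mu(y)/\hat\mu(\emptyset)$. Consequently,

$$\mathbf EN_t\le R\mu/\hat\mu(\emptyset)\le R^2 .$$

The next step makes $2N_t$ independent random roundings, each of variance at most $1/4$. The conditional variance of $Y_{t+1}$ is therefore at most $\hat\mu(\emptyset)^2R^2N_t/2$. Summing over the steps bounds the variance of the output by $nR^4\mu^2/2$.

Average $L=\lceil10nR^4/\epsilon^2\rceil$ runs. By Chebyshev's inequality, the relative error exceeds $\epsilon$ with probability at most $1/20$. Abort if the total number of particles would exceed $20(n+1)R^2L$. By Markov's inequality, this too has probability at most $1/20$.

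For a randomized guide, compute each new value as the median of $O(\ln(nR/\epsilon))$ calls. With probability at least $19/20$, every value requested before termination satisfies (9). On that event, the execution coincides with one in which all invalid values are replaced by exact ones, and the preceding analysis applies to the latter. The total failure probability is at most $3/20$. This leaves room to implement the random choices with finitely many bits. A median of $O(\ln\delta^{-1})$ independent repetitions completes the proof. □

#### 3.3.1 Proof of the Running Time

**Theorem 4** *Fix $\Delta,\eta,\tau$ with $\Delta\eta<1$, and fix $\gamma>0$. If ETH is false, then a randomized algorithm computes relative approximations of $\Pr[\mathcal E=e]$ and $\Pr[X=x\mid\mathcal E=e]$ on $\mathcal N(\Delta,\eta,\tau)$ in time*

$$2^{\gamma k}\,\mathrm{poly}(n,\epsilon^{-1},\ln\delta^{-1}).$$

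*For planar networks in this class, the conclusion holds with no hypothesis on ETH.*

PROOF The two weighted networks of Section 3.1 have $k$ and $k+1$ factors, with values in $[1/\tau,1]$. The extra factor changes the time only by a constant factor, so we write $k$ for either number. We construct a guide, with a small constant $\beta>0$ to be chosen last.

Given $y$, substitute it into the network and compute the distances. Take $h$ from Theorem 2, with $\sigma=\tau$ and error parameter $\beta$. Replace the table of each node of distance greater than $h$ by a fair coin. The new value $\mu'$ is within a factor $e^{\beta k}$ of $\mu(y)$.

Nodes of distance $h+1$ may now be treated as roots, and nodes of greater distance may be deleted. The remaining weighted network has $O(k)$ nodes.

Lemma 10 in the appendix expresses $\mu'$, up to a factor $e^{\beta k}$, as a known multiple of the number of solutions of a 3-CNF formula on $O(k)$ variables. If ETH is false, we can approximate that number within a factor 2 in time $O(2^{\beta k})$, by the theorem of Dell and Lapinskas stated in Section A.1.

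If the original network is planar, so is the graph formed by the remaining nodes and factors. Recursive use of planar separators [12] gives a tree decomposition of width $O(\sqrt k)$. Add to each bag the parents or arguments of its members. The result is a tree decomposition of width $O(\sqrt k)$ in which every table and factor lies within a bag. The junction-tree algorithm [11] then computes $\mu'$ exactly in time $2^{O(\sqrt k)}\mathrm{poly}(n)$.

In either case we have an $R$-guide with $R=2e^{2\beta k}$ and running time $2^{\beta k}\mathrm{poly}(n)$. Lemma 3 gives an algorithm with exponential factor at most $e^{13\beta k}$. Take $\beta=\gamma/20$. □

#### 3.3.2 Discussion of the Hypotheses

Theorem 2 needs the bound $\tau$. Consider a chain of $h+2$ nodes. Each nonroot node equals 1 with probability $1/2$ if its parent equals 1, and with probability $\sigma^{-k}$ otherwise. For large $k$, we have $\Delta=1$ and $\eta\le1/2$. Let all $k$ factors equal 1 if the last node is 1, and $1/\sigma$ otherwise. If the root equals 1 with probability $1/2$, then $\mu\ge2^{-h-2}$. If it equals 1 with probability $\sigma^{-k}$, then $\mu\le(h+3)\sigma^{-k}$. Contraction alone therefore does not imply locality.

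The general case of Theorem 4 also requires some progress on satisfiability. Take a 3-CNF formula with $m$ clauses that is either satisfiable or has at least $\xi m$ violated clauses under every assignment, for a constant $\xi>0$. Make its variables fair roots. For each clause, use $M$ factors that equal 1 when the clause is satisfied and $1/\sigma$ otherwise, where $\sigma^{\xi M}\ge16$. Then $k=O(m)$, and the value is either at least $8^{-m}$ or at most $16^{-m}$. The conclusion of Theorem 4, even for $\Delta=3$ and $\eta=0$, thus solves this gap problem in time $O(2^{\gamma m})$ for every $\gamma>0$.

## 4 Approximation Above the Threshold

We now show that, when $\Delta\eta>1$, inference has the same exponent $c$ as circuit satisfiability.

### 4.1 From Inference to Circuit Satisfiability

The upper bound needs no restriction on the unobserved nodes other than $X$.

**Theorem 5** *Let $\alpha>c$. If $X$ and the evidence nodes have LVB at most $\sigma$, a relative approximation can be computed in time $\sigma^{\alpha k}\,\mathrm{poly}(n,\epsilon^{-1},\ln\delta^{-1})$.*

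PROOF By Lemma 3, it suffices to construct a guide with constant $R$ for a weighted network with $k$ factors. Given $y$, consider a circuit that samples the remaining nodes and then accepts with probability $\omega$. Since $\mu(y)\ge\sigma^{-k}$, precision of $O(k+\log n)$ bits per entry gives a circuit of polynomial size whose acceptance probability $z$ is within a factor 2 of $\mu(y)$.

For $j=0,\dots,\lceil k\log_2\sigma\rceil+2$, compose the circuit with a uniformly random affine map from $\mathbb F_2^j$ to its inputs. The $2^j$ images are uniform and pairwise independent. By the first and second moments, the composed circuit is satisfiable with probability between $2^jz/(1+2^jz)$ and $2^jz$. This probability is at most $1/3$ if $2^jz\le1/3$, and at least $2/3$ if $2^jz\ge2$. The latter condition holds for the largest $j$.

Test $O(\log(k+1))$ maps for each $j$, using an amplified satisfiability algorithm. Return $2^{-j}$ for the least $j$ at which a majority are satisfiable. With probability at least $2/3$, this $j$ exists and satisfies $1/3<2^jz<4$. We obtain an 8-guide with running time $\sigma^{\alpha k}\mathrm{poly}(n)$. □

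### 4.2 From Circuit Satisfiability to Inference

A *$\gamma$-simulation* is a randomized procedure that takes a circuit $F$ with $N$ inputs and an integer $k$. It may require $k$ to be a sufficiently large multiple of a fixed constant. In time polynomial in $k$ and the size of $F$, it builds a network that contains $N$ fair roots and $k$ childless evidence nodes $E_i$. Each $E_i$ has at most $\Delta-1$ parents, and

$$\Pr[E_i=1\mid\pi(E_i)]=\omega_i/2,\qquad\omega_i\in\{1/\sigma,1\}.$$

The evidence sets every $E_i$ to 1. For each instantiation $y$ of the $N$ roots, we require

$$\mathbf E\,\mu(y)\ge\sigma^{-\gamma k}\ \text{ if }F(y)=1,\qquad \mathbf E\,\mu(y)\le\sigma^{-(1-\gamma)k}\ \text{ if }F(y)=0. \tag{10}$$

The expectations are over the random construction.

We *complete* such a network by adding a fair root $X$ as a parent of every evidence node. When $X=1$, the tables are unchanged. When $X=0$, the first $\lfloor(1-3\gamma)k\rfloor$ evidence nodes equal 1 with probability $1/(2\sigma)$, and the others equal 1 with probability $1/2$. Each evidence node has LVB at most $\max(\sigma,2-1/\sigma)=\sigma$.

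**Lemma 6** *Let $0<\gamma<1/5$ and $\alpha\ge0$. Suppose that weak approximation takes time $\sigma^{\alpha k}\mathrm{poly}(n)$ on the completed networks of a $\gamma$-simulation. Then $\alpha\ge c-6\gamma$.*

PROOF Given $F$, choose the least admissible $k$ for which $\sigma^{(1-5\gamma)k}\ge2^N$ and $\sigma^{\gamma k}\ge1800\sigma$. Then $\sigma^k=O(2^{N/(1-5\gamma)})$. Put

$$q=\sigma^{-\gamma k},\qquad\mu=2^{-N}\sum_y\mu(y),\qquad\mu_0=\sigma^{-\lfloor(1-3\gamma)k\rfloor}.$$

The posterior probability of $X=1$ is $\mu/(\mu+\mu_0)$.

Suppose that $F(y)=1$ for some $y$. Since $\mu(y)\le1$, condition (10) implies that $\mu(y)\ge q/2$ with probability at least $q/2$. On that event,

$$\mu\ge\tfrac12\sigma^{-(1-4\gamma)k}\ge9\mu_0,$$

and the posterior is at least $0.9$.

Suppose instead that $F$ is unsatisfiable. By Markov's inequality, except with probability $q/200$,

$$\mu\le200\,\sigma^{-(1-2\gamma)k}\le\mu_0/9,$$

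and the posterior is at most $0.1$.

Build $\lceil10/q\rceil$ independent networks. Estimate each posterior by the median of $O(k)$ weak approximations, so that all estimates have error at most $1/3$ with probability at least $0.9$. Accept if some estimate exceeds $1/2$. The error probability is at most $0.1+\max(e^{-5},11/200)<1/3$.

The running time is $\sigma^{(\alpha+\gamma)k}$ times a polynomial in the size of $F$. Hence $c\le(\alpha+\gamma)/(1-5\gamma)$, and the lemma follows from $c\le1$. □

### 4.3 Simulating a Circuit with Contracting Nodes

**Theorem 7** *Let $\Delta\ge2$, $1/\Delta<\eta\le1$, $\sigma>1$, and $0\le\alpha<c$. There is a constant $\tau$ such that no algorithm of time $\sigma^{\alpha k}\mathrm{poly}(n)$ computes weak approximations on $\mathcal N(\Delta,\eta,\tau)$, even when $X$ and the evidence nodes have LVB at most $\sigma$.*

PROOF By Lemma 6, it suffices to construct, for each small $\gamma>0$, a $\gamma$-simulation whose completed networks lie in $\mathcal N(\Delta,\eta,\tau)$ for some constant $\tau$.

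*Constants.* Choose a rational $p$ with $1/\Delta<p<\eta$, and choose $\kappa\in(1,2]$ with $\kappa^2<p\Delta$. There is an $a\in(0,p/2]$ such that

$$p\big(1-(1-z)^\Delta\big)\ge\kappa^2z\qquad(0\le z\le a). \tag{11}$$

Put $a_1=pa^2/2$ and $a_2=pa_1^2/2$. Choose positive integers $r$ and $g$ with $\kappa^ra_2\ge a$ and $\sigma^{\gamma g}\ge2/a$. Finally, choose a rational $b>0$ so small that

$$b<p,\qquad b\le\sigma^{-g},\qquad74(3\Delta)^r\,b\le1 .$$

*Nodes.* Each unobserved nonroot node tests a Boolean condition on its parents. It equals 1 with probability $p$ if the condition holds, and with probability $b^2$ otherwise. Its contraction is at most $p-b^2<\eta$ (Section A.1). All nodes will have LVB at most

$$\tau=\max\{\sigma,\ p/b^2,\ 1/(1-p)\}.$$

*Bundles.* Use De Morgan's laws to write $F$ as a circuit of two-input AND and OR gates over literals. A *bundle* is a set of $W$ nodes, and its *density* is the fraction of them that equal 1. For each literal, create a bundle whose nodes test that literal on the corresponding root. For each gate, create the following bundles in order:

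1. A *gate bundle*. Each node chooses one member of each of the two input bundles and tests their AND or OR, as the gate requires.
2. A *squaring bundle*. Each node chooses two members of the gate bundle and tests their AND.
3. A sequence of $r$ *amplifying bundles*. Each node chooses $\Delta$ members of the preceding bundle and tests their OR.

The last bundle represents the output of the gate. All choices are uniform and independent. A parent chosen more than once contributes a single arc.

Fix the roots to $y$, and generate the arcs and the node values together, one bundle at a time. Given everything generated earlier, the nodes of a new bundle are independent and identically distributed, with mean at least $b^2$. Call the experiment *regular* if every density is within a factor $\kappa$ of its conditional mean. By Hoeffding's inequality and a union bound, a width $W=O(k+\log|F|)$ makes the probability of an irregular experiment at most $\sigma^{-k}/2$.

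*The invariant.* We claim that, in a regular experiment, a bundle that represents a true wire has density at least $a$, and one that represents a false wire has density at most $b$. For literals, the respective bounds are $p/2\ge a$ and $2b^2\le b$. Assume the claim for the inputs of a gate.

If the output is true, the gate bundle has density at least $a_1$, and the squaring bundle has density at least $a_2$. By (11), an amplifying bundle takes density $z$ to density at least $\kappa\min(z,a)$. After $r$ steps the density is at least $a$.

If the output is false, the gate bundle has density at most $2(2b+b^2)\le6b$. The squaring bundle has density at most $2(36b^2+b^2)=74b^2$. An amplifying bundle takes an upper bound $z\ge b^2$ to the upper bound $2(\Delta z+b^2)\le3\Delta z$. After $r$ steps the density is at most $74(3\Delta)^rb^2\le b$. This proves the claim.

*Evidence.* Let $k=gm$, and divide the evidence nodes into $m$ groups of size $g$. Each group independently chooses a uniform member of the output bundle as the common parent of its nodes. Set $\omega_i=1$ if that parent equals 1, and $\omega_i=1/\sigma$ otherwise. Given an output density $z$, the expected weight is

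$$\big(z+(1-z)\sigma^{-g}\big)^m .$$

If $F(y)=1$, it follows that

$$\mathbf E\,\mu(y)\ge a^m/2\ge(a/2)^m\ge\sigma^{-\gamma k}.$$

If $F(y)=0$, then, since $\sigma^{\gamma g}\ge2/a\ge4$,

$$\mathbf E\,\mu(y)\le\sigma^{-k}+(2\sigma^{-g})^m\le4^m\sigma^{-k}\le\sigma^{-(1-\gamma)k}.$$

Thus (10) holds. □

The same construction shows, with no complexity hypothesis, that the threshold in Theorem 2 is sharp.

**Corollary 8** *Let $\Delta\ge2$, $1/\Delta<\eta\le1$, $\sigma>1$, and $0<\gamma<1/5$. There is a constant $\tau$ such that the following holds for every $h$ and infinitely many $k$. Some pair of weighted networks satisfies all hypotheses of Theorem 2 except $\Delta\eta<1$, and has $\mu/\mu'\ge\sigma^{(1-4\gamma)k}$.*

PROOF Apply the simulation to a circuit that passes one input through a chain of $h+1$ gates, each taking the AND of the preceding wire with itself. As in Lemma 6, $\mu(1)\ge\sigma^{-\gamma k}/2$ with probability at least $\sigma^{-\gamma k}/2$. Also, $\mu(0)>200\,\sigma^{-(1-2\gamma)k}$ with probability at most $\sigma^{-\gamma k}/200$. Some choice of arcs therefore has $\mu(1)/\mu(0)\ge\sigma^{(1-3\gamma)k}/400$. The two networks obtained by substituting the input differ only in literal bundles, whose distance exceeds $h$. Take $k$ large. □

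## 5 The Local Variance Bound, Revisited

Theorem 7 allows the unobserved nodes a larger LVB than the evidence nodes. We now impose one bound $\sigma$ on all nodes and make no separate assumption about contraction. For large $\Delta$, the following theorem places the change in complexity at $\sigma-1=\Theta(\Delta^{-1/2})$, provided that ETH is false and $c>0$.

**Theorem 9** *Consider networks of indegree at most $\Delta$ in which every node has LVB at most $\sigma$. Let $\theta=(\sigma-1)/(\sigma+1)$.*

1. *Suppose that $\Delta\theta^2<1$, and that ETH is false or the networks are planar. For every $\gamma>0$, relative approximation takes time $2^{\gamma k}\mathrm{poly}(n,\epsilon^{-1},\ln\delta^{-1})$.*
2. *For $0\le\alpha<c$, there is a constant $C$, depending only on $c-\alpha$, such that weak approximation in time $\sigma^{\alpha k}\mathrm{poly}(n)$ is impossible whenever $\Delta\theta^2\ge C$.*

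PROOF A node with LVB at most $\sigma$ has contraction at most $\theta^2$ (Section A.1). Part 1 therefore follows from Theorem 4.

For part 2, we construct a $\gamma$-simulation with $\gamma=(c-\alpha)/7$. Put

$$l=\frac1{\sigma+1}=\frac{1-\theta}2,\qquad g=\lfloor\Delta/2\rfloor,\qquad\beta=6e^{-(g-2)\theta^2/8}.$$

Choose $C$ so large that $\Delta\theta^2\ge C$ implies $g\ge2$ and $\beta\le\min(\gamma/2,1/16)$.

Represent each wire by one bundle of $W$ nodes. Each node computes a Boolean function of its parents and reverses the result with probability $l$. Its LVB is at most $(1-l)/l=\sigma$. A node in a literal bundle computes the literal. A node in a gate bundle chooses $g$ independent uniform members of each input bundle, takes the two majorities, and applies the gate. Ties are broken arbitrarily.

Fix the roots to $y$, and again generate arcs and values together. Call a bundle *good* if the fraction of its nodes that disagree with its wire is at most $l'=l(1+\theta/2)$. Since $1-2l'\ge\theta/2$ and $l'\le3/(2\sigma)$, we have

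$$4l'(1-l')\le\min\big(e^{-\theta^2/4},\,6/\sigma\big).$$

By the Chernoff bound, a majority of $g$ random members of a good bundle is wrong with probability at most

$$\big(4l'(1-l')\big)^{g/2}\le\beta/\sigma .$$

Given good input bundles, the nodes of a gate bundle are wrong independently, each with probability at most

$$l+2\theta\beta/\sigma\le l(1+4\theta\beta)\le l(1+\theta/4).$$

This bound also holds for literal bundles. It is smaller than $l'$ by a constant. Hence, for a suitable $W=O(k+\log|F|)$, all bundles are good except with probability $\sigma^{-k}/2$.

Each evidence node independently chooses $g\le\Delta-1$ members of the output bundle. Its weight is 1 if their majority is 1, and $1/\sigma$ otherwise. Given the values of a good output bundle, the $k$ weights are independent. If $F(y)=1$, each has mean at least

$$1-\beta+\beta/\sigma\ge\sigma^{-\beta}.$$

If $F(y)=0$, each has mean at most

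$$\sigma^{-1}\big(1+\beta(1-1/\sigma)\big)\le\sigma^{-1}(1+\beta\ln\sigma)\le\sigma^{-1+\beta}.$$

Thus $\mathbf E\,\mu(y)\ge\sigma^{-\beta k}/2$ in the first case, and $\mathbf E\,\mu(y)\le2\sigma^{-(1-\beta)k}$ in the second. Condition (10) holds once $\sigma^{\gamma k/2}\ge2$. An algorithm of the stated running time would give $\alpha\ge c-6\gamma$ by Lemma 6, a contradiction. □

## 6 Conclusions

For networks of bounded indegree and constant LVB, we located at $\Delta\eta=1$ the threshold for locality of the likelihood of arbitrary evidence. Below it, sufficiently remote tables contribute a factor of at most $e^{\gamma k}$. Above it, when the LVB of the unobserved nodes is a large enough constant, they can contribute nearly the whole factor $\sigma^k$. Both statements are unconditional.

Below the threshold, the base of the bounded-variance algorithm can be brought arbitrarily close to 1 if ETH is false or the network is planar. Above the threshold, the optimal base over networks of constant LVB is $\sigma^c$. It equals the base achieved by Dagum and Luby exactly when $c=1$.

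We have not settled the critical case $\Delta\eta=1$ or the best constant in Theorem 9. Our algorithm below the threshold also does not cover unobserved nodes whose LVB grows with $n$.

## Appendix

### A.1: Cited Results

We use the following three results.

*Contraction and total variation* [16, Theorem 1 and Equation (7)]. The contraction of a table is at most the largest total-variation distance between two of its rows.

*Contraction and the LVB* [1]. If $K(a\mid y)\le\sigma K(a\mid y')$ for all $a,y,y'$, then the contraction of $K$ is at most $((\sigma-1)/(\sigma+1))^2$. In [1], the hypothesis is called local differential privacy with parameter $\ln\sigma$.

*Approximate counting* [5, Theorem 9 of the arXiv version]. Suppose that ETH is false. For every $\beta>0$, a bounded-error randomized algorithm approximates the number of solutions of an $N$-variable 3-CNF formula with relative error $\epsilon$ in time $\epsilon^{-2}\cdot O(2^{\beta N})$.

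### A.2: Rounding the Tables

A bounded LVB permits very small probabilities, so uniform rounding need not preserve the value of a weighted network. We let the precision at a node depend on its outdegree.

**Lemma 10** *Fix $\Delta,\tau$, and $\beta>0$. Consider a weighted network with $m=O(k)$ nodes, indegree at most $\Delta$, and LVB at most $\tau$. Suppose that it has $k$ factors, each with values in $[1/\tau,1]$ and at most $\Delta$ arguments. In polynomial time we can construct an integer $L$ and a 3-CNF formula on $O(k)$ variables whose number of solutions, divided by $2^L$, is within a factor $e^{\beta k}$ of the value of the network.*

PROOF Let $o_v$ count the children of $v$ and the factors that have $v$ as an argument. Then $\sum_vo_v\le\Delta(m+k)$. For a positive integer constant $B$, put $B_v=B+\lceil o_v\log_2\tau\rceil$. In topological order, round each entry $K_v(1\mid\cdot)$ down to a multiple of $2^{-B_v}$, and let $K_v(0\mid\cdot)$ be its complement.

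When $v$ is rounded, the value is a sum, over instantiations of the other nodes, of terms

$$H\cdot\big(K_v(0\mid\pi(v))\,G_0+K_v(1\mid\pi(v))\,G_1\big).$$

Here $H\ge0$ does not involve $v$, and $G_a$ is the product of the $o_v$ other table entries and factors that involve $v$, evaluated at $v=a$. Those entries have not yet been rounded, so $\max_aG_a\le\tau^{o_v}\min_aG_a$. The expression in parentheses is at least $\min_aG_a$, and rounding changes it by at most

$$2^{-B_v}\max_aG_a\le2^{-B}\min_aG_a .$$

Thus the value changes by a factor in $[1-2^{-B},1+2^{-B}]$.

Next round each factor to $B+\lceil\log_2\tau\rceil$ bits. Each such step changes the value by a factor in the same interval. Since $m=O(k)$, a sufficiently large constant $B$ keeps the total change within a factor $e^{\beta k}$.

The rounded value is the acceptance probability of a circuit. The circuit samples each node $v$ by comparing $B_v$ random bits with the selected table entry. It then tosses a coin of bias $\omega_i$ for each $i$, and accepts if all $k$ coins equal 1. Its size is $O(2^\Delta(\sum_vB_v+k))=O(k)$. Let $L$ be its number of inputs. Introducing one variable per gate gives a 3-CNF formula with exactly one solution for each accepted input. □
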